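# A Sharp Regularity Threshold for Uniqueness of Solutions to Multivariable Sector-bounded Projection-based Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based control (PBC) confines the input-output pair of a controller to a sector by correcting only the controller dynamics. We ask how regular an external input must be in order to determine the closed-loop trajectory. Consider a linear plant and controller with a quadratic sector, at least two control channels, finite relative degree $\nu$, and additive inputs on all states. For every such loop, we prove that solutions are unique for all Gevrey inputs of order $s$ if and only if $s\le\nu+1$. For the vector hybrid integrator-gain system and a plant with independent outputs, the threshold is sharp even when the input acts on the plant alone.

**Keywords.** Projected dynamical systems, hybrid control, sectors, uniqueness, relative degree, Gevrey classes.

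## I. Introduction

Projection-based controllers, such as the hybrid integrator-gain system (HIGS) [4], enforce a sector condition between their input $e$ and output $u$, from which stability can be inferred by dissipativity arguments [2]. Since a controller cannot alter the plant equations, the closed loop is an *extended projected dynamical system* (ePDS) [7], [14],

$$\dot\xi=\Pi_{\mathcal S,\mathcal E}(\xi,f(\xi,w(t))),\qquad \Pi_{\mathcal S,\mathcal E}(\xi,f)=\operatorname*{argmin}_{f'\in T_{\mathcal S}(\xi),\ f'-f\in\mathcal E}|f'-f|. \tag{1}$$

Here $T_{\mathcal S}$ is the tangent cone of the constraint set, $\mathcal E$ is the subspace of controller directions, $w$ is an external input, and $|\cdot|$ is the Euclidean norm.

For scalar sectors, existence of solutions was first obtained for linear plants and piecewise Bohl inputs [4], [14]. Heemels and Tanwani [7] extended this to nonlinear plants and piecewise continuous inputs. Their result suggests a further question: how far can the input class be enlarged before the input ceases to *determine* the solution? For classical and oblique projected systems, uniqueness follows from Lipschitz data and convexity or prox-regularity of the constraint set [5], [6]. Those arguments cover neither sectors nor partial projections.

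With one control channel, uniqueness holds for every input, by the Lipschitz continuity of the scalar play operator [10]. That continuity property extends to polyhedral sets [11], but not to balls. We therefore study the standard multivariable sector [8],

$$S=\{(e,u)\mid (u-K_1e)^\top(u-K_2e)\le0\}, \tag{2}$$

whose sections at fixed $e$ are balls. The closest precedent known to us is in impact mechanics, where smooth forces can produce several motions and analytic data cannot [1], [15].

For PBC, the boundary turns out to lie strictly between analytic and smooth inputs, and it depends on the plant. For linear loops with at least two control channels and finite relative degree $\nu$, it is the Gevrey class of order $\nu+1$. Heuristically, an oscillation of frequency $\Omega$ separates solutions at rate at most $\Omega^{1/(\nu+1)}$, and a Gevrey signal of order $s$ and size $\mathrm e^{-L}$ can oscillate at frequency $L^s$. A separation $\mathrm e^{-L}$ can then grow out of zero in finite time precisely when $\int^\infty L^{-s/(\nu+1)}dL<\infty$.

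Section II describes the closed loop. Section III proves uniqueness up to order $\nu+1$, building on the Rolle theorem for curves of Khovanskii and Yakovenko [9]. Section IV proves non-uniqueness for every larger order. It places resonant bursts on shrinking intervals, an idea familiar from weakly hyperbolic equations [3]. In general these bursts act on both plant and controller. For the vector HIGS with independent plant outputs, they act on the plant only.

## II. ePDS on Multivariable Sectors

### A. The closed loop

Consider the plant and unprojected controller

$$\dot x=A_px+B_pu+w_p,\quad e=G_px,\qquad \dot z=A_cz+B_ce+w_c,\quad u=z_1\in\mathbb R^m, \tag{3}$$

where $z=(z_1,z_2)$ and $z_2$ may be absent. The closed loop is (1) with $\xi=(x,z)$, $w=(w_p,w_c)$, the vector field given by (3), and

$$\mathcal S=\{\xi\mid(G_px,z_1)\in S\},\qquad \mathcal E=\{\xi\mid x=0\}.$$

A *solution* is a locally absolutely continuous function with values in $\mathcal S$ that satisfies (1) almost everywhere. The *vector HIGS* is the case $z=u$, $e\in\mathbb R^m$ and

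$$A_c=0,\quad B_c=\omega_hI,\quad K_1=0,\quad K_2=k_hI,\qquad \omega_h,k_h>0. \tag{4}$$

Its channels share the single constraint $|u|^2\le k_he^\top u$.

Put $K=(K_1+K_2)/2$, $D=(K_2-K_1)/2$ and

$$v=u-Ke,\qquad y=De,\qquad \chi=(x,z_2)\in\mathbb R^n.$$

Then (2) reads $|v|\le|y|$. The unprojected dynamics take the form $\dot v=g$ and

$$\dot\chi=A\chi+Bv+w_1,\qquad y=H\chi,\qquad g=G\chi+Fv+w_2, \tag{5}$$

where $(w_1,w_2)$ is an invertible linear image of $w$, which we identify with $w$. The *relative degree* $\nu$ is the least positive integer with

$$\Gamma:=HA^{\nu-1}B=DG_p(A_p+B_pKG_p)^{\nu-1}B_p\ne0,$$

and $\nu=\infty$ if there is none. If $K_2-K_1$ has full column rank, as in (4), then $\nu$ is the smallest relative degree among the entries of the plant's transfer matrix.

**Definition 1.** For $s\ge1$, a smooth function $w$ on $[0,\infty)$ belongs to the Gevrey class $\mathcal G^s$ if, on each compact interval, there is a $C$ with $|w^{(j)}|\le C^{j+1}(j!)^s$ for all $j\ge0$. It is *piecewise* $\mathcal G^s$ if this holds, with one-sided limits at the endpoints, on each interval of a locally finite partition.

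These classes increase with $s$ and are closed under differentiation. The class $\mathcal G^1$ consists of the analytic functions.

### B. Basic properties of solutions

Let $\mathcal N_r(v)$ be the normal cone at $v$ to the closed ball of radius $r\ge0$ about the origin. Below, $C$ denotes a constant that may change between occurrences.

**Proposition 2.** The projection in (1) is single-valued, and the solutions of (1) are those of (5) together with

$$\dot v\in g-\mathcal N_{|y|}(v). \tag{6}$$

For each locally bounded measurable input and each initial state in $\mathcal S$, there is a solution on $[0,\infty)$. All solutions satisfy $|\dot\xi|\le C(|\xi|+|w|)$, and uniform limits of solutions with a common input are solutions.

*Proof:* The tangent cone imposes no condition if $|v|<|y|$. It imposes $v^\top\dot v\le y^\top\dot y$ if $|v|=|y|>0$, and $|\dot v|\le|\dot y|$ if $y=0$. Corrections in $\mathcal E$ leave $\dot y$ unchanged. Hence only $\dot v$ is corrected, by projecting $g$ onto a nonempty closed convex set. This gives (6) and $|\dot v-g|\le|g|+|\dot y|$.

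Conversely, an absolutely continuous curve in $\mathcal S$ satisfies $v^\top\dot v=y^\top\dot y$ a.e. on $\{|v|=|y|\}$, and $\dot v=\dot y=0$ a.e. on $\{y=0\}$. Thus (6) forces $\dot v$ to be that projection.

Moreau's theorem [12] states that, for Lipschitz $r\ge0$, bounded measurable $g$ and $|v(0)|\le r(0)$, the inclusion $\dot v\in g-\mathcal N_r(v)$ has a unique solution, and $|\dot v-g|\le|g|+|\dot r|$. For two sets of data, with differences denoted by $\Delta$, the definition of the normal cone gives

$$\tfrac12\tfrac{d}{dt}|\Delta v|^2\le\Delta g^\top\Delta v+C|\Delta r|, \tag{7}$$

where $C$ depends only on bounds for $g$ and $\dot r$.

Given a continuous $v$, compute $\chi$, $g$ and $r=|y|$ from (5), and then solve Moreau's inclusion. This defines a continuous compact map on $C([0,T];\mathbb R^m)$ whose fixed points are the solutions. For small $T$ it preserves the unit ball around the constant $v(0)$, so Schauder's theorem gives local existence. Linear growth gives completeness, and continuity of the map gives the last assertion. $\Box$

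Where $y\ne0$, we write (6) as

$$\dot v=g-\mu v,\qquad \mu\ge0,\qquad \mu=0\ \text{ if }|v|<|y|. \tag{8}$$

The next lemma is a variant of the classical scalar estimate [10].

**Lemma 3.** Let $\dot v\in g-\mathcal N_r(v)$ and $\dot{\bar v}\in\bar g-\mathcal N_{\bar r}(\bar v)$ on $[t_0,t_1]$, where $\bar v$ and $\bar g$ lie in a fixed one-dimensional subspace. Then $|v-\bar v|\le3E$ on $[t_0,t_1]$, where

$$E=|v(t_0)-\bar v(t_0)|+\max|r-\bar r|+\int_{t_0}^{t_1}|g-\bar g|.$$

*Proof:* Split $v=v_\parallel+v_\perp$ along the subspace. Normal vectors at $v$ have nonnegative inner product with $v_\perp$, so $|v_\perp|\le|v_\perp(t_0)|+\int|g-\bar g|$. The component $v_\parallel$ solves the scalar inclusion with radius $r'=(r^2-|v_\perp|^2)^{1/2}$, and $|r'-\bar r|\le E$.

If $v_\parallel-\bar v>E$, then $v_\parallel>-r'$ and $\bar v<\bar r$, so $\dot v_\parallel-\dot{\bar v}\le|g-\bar g|$. The opposite sign is symmetric. Hence $|v_\parallel-\bar v|\le2E$. $\Box$

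Gronwall's inequality now gives uniqueness for all inputs if $m=1$ (by Lemma 3) or $\nu=\infty$ (by (7), since $\Delta y=0$). **From here on, $m\ge2$ and $\nu<\infty$.**

## III. Uniqueness up to Order $\nu+1$

**Theorem 4.** Consider (1)–(3) with $m\ge2$ and finite relative degree $\nu$. If $w$ is piecewise $\mathcal G^{\nu+1}$, then there is exactly one solution on $[0,\infty)$ from each initial state in $\mathcal S$.

The square-root dependence on the radius in (7) is too weak to prove this. We replace it by the following estimate.

**Proposition 5.** Let $(\chi,v)$ and $(\tilde\chi,\tilde v)$ be solutions on $[0,T]$ with the same input $w\in\mathcal G^s$, and write $\Delta v=\tilde v-v$, and so on. There is a $C$ with the following property. If $L\ge1$, $h=\mathrm e^{-L}$, and $\max|\Delta y|\le h$ and $\int|\Delta\dot y|\le h$ on $[t',t'']\subseteq[0,T]$, then

$$|\Delta v(t'')|\le|\Delta v(t')|+\int_{t'}^{t''}|\Delta g|+Ch\big(L+(t''-t')L^s\big). \tag{9}$$

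The proof uses the fact that the correction in (8) does not rotate $v$. Write $\hat a=a/|a|$. The *spherical length* of a nonvanishing Lipschitz curve $a$ is $\int|\frac{d}{dt}\hat a|$. We say that a curve has *type* $(\varepsilon,L)$, with $\varepsilon>0$, if it is uniformly within $\varepsilon$ of a nonvanishing Lipschitz curve of spherical length at most $L$.

**Lemma 6.** Given $l\ge2$, $k\ge1$ and $c>0$, there are $\tau_0,C>0$ with the following property. On a compact interval of length at most $\tau_0$, let $a_1,\dots,a_{k+1}$ be Lipschitz curves in $\mathbb R^l$ satisfying

$$\dot a_1=a_2+F_{11}a_1-\mu a_1,\qquad \dot a_j=a_{j+1}+\sum_{i\le j}F_{ji}a_i\quad(2\le j\le k). \tag{10}$$

Suppose the coefficients are measurable, $\|F_{ji}\|\le c$, and the scalar $\mu\ge0$ is bounded. If $a_{k+1}$ has type $(\varepsilon,L)$, then $a_1$ has type $(C\varepsilon,L+C)$. The constants do not depend on $\mu$.

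*Proof:* For $k=1$ we adapt the argument of [9]. Let $b$ be the approximating curve for $a_2$, and solve $\dot a=b+(F_{11}-\mu I)a$ with initial value within $\varepsilon$ of that of $a_1$. By variation of constants, the initial values for which $a$ vanishes somewhere form a Lipschitz curve. Since $l\ge2$, we can avoid them. As $\mu\ge0$, Gronwall's inequality gives $|a-a_1|\le C\varepsilon$.

Write $\frac{d}{dt}\hat a=d_1+d_2$, where $d_1$ is the component of $b/|a|$ orthogonal to $a$, and $|d_2|\le c$. Let $\alpha\in[0,\pi]$ be the angle between $a$ and $b$. The vector $d_1$ points along the shortest great-circle arc towards $\hat b$, and vanishes if $\alpha\in\{0,\pi\}$. Therefore

$$\dot\alpha\le-|d_1|+c+|\tfrac{d}{dt}\hat b|\quad\text{a.e.}$$

Integrating, $a$ has spherical length at most $L+\pi+2c\tau_0$.

For $k>1$ we use a matrix version of Pólya's factorization [13]. Put $a_*=(a_2,\dots,a_k)$, and write $a_2=Ea_*$ and

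$$\dot a_*=F_*a_1+\mathcal Aa_*+(0,\dots,0,a_{k+1}).$$

Solve

$$\dot P=\mu P+F_*+\mathcal AP-P(F_{11}+EP)$$

with $P=0$ at the *right* endpoint. In backward time the term $\mu P$ is dissipative. Hence $P$ exists and $\|P\|\le1$ if $\tau_0$ is small, independently of $\mu$. The curve $\tilde a=a_*-Pa_1$ satisfies

$$\dot{\tilde a}=(\mathcal A-PE)\tilde a+(0,\dots,0,a_{k+1}),\qquad \dot a_1=E\tilde a+(F_{11}+EP)a_1-\mu a_1.$$

Since $PE$ affects only the first block column, the first system is a chain (10) of length $k-1$ with $\mu=0$. Apply the induction hypothesis to it, and the case $k=1$ to the second equation. $\Box$

*Proof of Proposition 5:* By subdivision, it suffices to prove (9) with last term $ChL$ on an interval $J$ of length at most $c_1L^{1-s}$, for a small fixed $c_1$.

Whenever $\min(|y|,|\tilde y|)\le h$, we have $|\Delta v|\le3h$. Starting from the last such time, if there is one, we may assume $|y|,|\tilde y|\ge h$ on $J$. Then (8) holds with bounded multipliers, and $|\mu v|,|\tilde\mu\tilde v|\le C$ independently of $h$.

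*Step 1: the curves $v$ and $Y=(y,h)$ have type $(Ch^2,CL)$.* Take a fixed $\mathcal G^s$ function with values in $\mathbb R^l$, $l\ge2$, and let $N=\lceil L\rceil$. On $J$, its Taylor polynomial of degree $N-1$ has error at most

$$C^{N+1}(N!)^{s-1}|J|^N\le C\mathrm e^{-2N}\le Ch^2,$$

provided $c_1$ is small. After an arbitrarily small translation, the polynomial does not vanish. By Crofton's formula, its spherical length is $\pi$ times its mean number of intersections with hyperplanes through the origin, hence at most $\pi L$. The function therefore has type $(Ch^2,\pi L)$.

For $v$, set $a_1=v$ and $a_j=GA^{j-2}\chi+b_j$ for $j\ge2$, where $b_2=w_2$ and $b_{j+1}=\dot b_j+GA^{j-2}w_1$. Then

$$\dot a_1=a_2+Fa_1-\mu a_1,\qquad \dot a_j=a_{j+1}+GA^{j-2}Ba_1.$$

By Cayley–Hamilton, $a_{n+2}$ is a linear combination of $a_2,\dots,a_{n+1}$ plus a fixed $\mathcal G^s$ function. Lemma 6 applies with this function as the last term of the chain.

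For $Y$, set $a_1=Y$ and $a_j=(HA^{j-1}\chi+b_j,0)$ for $j\ge2$, where now $b_1=0$ and $b_{j+1}=\dot b_j+HA^{j-1}w_1$. Then $\dot a_j=a_{j+1}+(HA^{j-1}Bv,0)$. We have $v=(vY^\top/|Y|^2)a_1$, and the matrix in parentheses has norm at most one by the sector condition. Cayley–Hamilton and Lemma 6 apply again.

*Step 2: approximating the difference of the radii.* Let $\rho=|\tilde y|-|y|$. Then $\rho=h\Phi(\hat Y,\Delta y/h)$, where

$$\Phi((a,b),d)=\frac{|a+bd|-|a|}{b}=\frac{2a^\top d+b|d|^2}{|a+bd|+|a|}.$$

The two expressions show that $\Phi$ is locally Lipschitz, and hence Lipschitz, on the compact set $|(a,b)|=1$, $b\ge0$, $|d|\le1$. Extend it to a globally Lipschitz function.

Replace $\hat Y$ by the direction of the curve approximating $Y$. Since $|Y|\ge h$, the two directions differ by at most $Ch$. We obtain a function $\rho_0$ with

$$|\rho_0-\rho|\le Ch^2,\qquad |\rho_0|\le Ch,\qquad \int_J|\dot\rho_0|\le ChL.$$

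*Step 3: comparison.* Let $\eta$ be the direction of the curve approximating $v$. Then $\big|v-|v|\eta\big|\le Ch^2$ and $\int_J|\dot\eta|\le CL$. Put $d=\tilde v-v-\rho_0\eta$.

Since $-h\le|v|+\rho\le|\tilde y|$ and $|\tilde y|\ge h$, we have $|v+\rho_0\eta|\le|\tilde y|+Ch^2$. If $\tilde\mu>0$, then $|\tilde v|=|\tilde y|$. It follows that $\tilde\mu\tilde v^\top d\ge-Ch^2$.

If $\mu>0$, then $|v|=|y|\ge|\rho|$, so $v+\rho_0\eta$ is within $Ch^2$ of $|\tilde y|\hat v$. It follows that $\mu v^\top d\le Ch^2$.

These inequalities and (8) give

$$\tfrac{d}{dt}\sqrt{|d|^2+h^2}\le|\Delta g|+|\tfrac{d}{dt}(\rho_0\eta)|+Ch.$$

Integration over $J$ proves the claim. $\Box$

*Proof of Theorem 4:* Existence follows from Proposition 2. Suppose that two solutions with the same initial state differ. After a time shift, they agree at $0$, the input is $\mathcal G^{\nu+1}$ on $[0,T]$, and $\Delta v$ does not vanish identically on any $[0,t]$, $t>0$.

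For large $k$, let $t_k$ be the first time with $|\Delta v|=2^{-k}$. Fix $\varepsilon\in(0,1)$ and a large $k_0$. Choose $k\ge k_0$ minimizing $t_k+\varepsilon\log k$. Then

$$t_k-t_{k+j}\le\varepsilon\log(1+j/k)\le\varepsilon j/k\qquad(j\ge0).$$

The function $\Delta y$ is the convolution of $\Delta v$ with $H\mathrm e^{At}B$, which vanishes to order $\nu-1$ at zero. Splitting the integral at the times $t_{k+j}$, we find

$$\int_0^{t_k}|\Delta\dot y|\le C\int_0^{t_k}(t_k-t)^{\nu-1}|\Delta v(t)|\,dt\le C\sum_{j\ge0}2^{-k-j}\Big(\frac{\varepsilon(j+1)}k\Big)^{\nu}\le C_12^{-k}\Big(\frac\varepsilon k\Big)^{\nu}=:h.$$

Also $|\Delta y|\le h$ on $[0,t_k]$. If $k_0$ is large, depending on $\varepsilon$, then $L=\log(1/h)\in[1,k]$. Applying (9) on $[t_{k+1},t_k]$ with $s=\nu+1$ yields

$$2^{-k}\le2^{-k-1}+C2^{-k}\frac\varepsilon k+C2^{-k}\Big(\frac\varepsilon k\Big)^{\nu}(k+\varepsilon k^\nu)\le\big(\tfrac12+C\varepsilon\big)2^{-k}.$$

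The constant is independent of $\varepsilon$ and $k$, so small $\varepsilon$ gives a contradiction. $\Box$

## IV. Non-uniqueness beyond Order $\nu+1$

**Theorem 7.** Consider any loop (1)–(3) with $m\ge2$ and finite relative degree $\nu$, and let $s>\nu+1$. There is an input $w\in\mathcal G^s$, analytic on $(0,\infty)$, for which a continuum of solutions start at $\xi(0)=0$. For the vector HIGS (4) with $G_p$ of full row rank, one can take $w_c=0$.

We first construct pulses that leave the origin, slide rapidly along the boundary of the sector, and return. We then show that each pulse amplifies small perturbations. Finally, we approximate an infinite train of pulses by a Gevrey input.

### A. Pulses

For a positive integer $N$, put

$$\lambda=N^{1/\nu},\qquad \Omega=N\lambda=\lambda^{\nu+1},\qquad I_N=[-2/\Omega,(N+1)/\Omega].$$

In Sections IV-A and IV-B, the symbols $O$ and $o$ refer to $N\to\infty$.

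Choose a unit vector $q_0$ with $\Gamma q_0\ne0$, and let $p_0=-\Gamma q_0/|\Gamma q_0|$. Identify a plane in $\mathbb R^m$ containing $p_0$ and $q_0$ isometrically with $\mathbb C$, so that $p_0=-1$. Transposes continue to refer to the real inner product.

**Lemma 8.** For each $N$, there is a smooth solution $(\bar\chi,\bar v)$ on $\mathbb R$ with smooth input $\bar w$, all vanishing outside $I_N$, such that:

- **(P1)** For each $j\ge0$, the $j$th derivatives of $\bar\chi,\bar v,\bar w$ are $O(\Omega^{j+2})$.
- **(P2)** For a fixed $c_0\in(0,1)$, both $\bar v$ and $\bar g$ lie on the real axis when $t\le c_0/\Omega$ or $t\ge1/\lambda$.
- **(P3)** On $[0,1/\lambda]$, we have $|\bar v|=|\bar y|\ge1/4$, $\bar\mu=\lambda$ and $\bar v=|\bar v|\mathrm e^{i\phi}$. The functions $P=\Omega^{-1}\dot\phi\,\bar y/|\bar y|$ and $Q=i\mathrm e^{i\phi}$ have period $1/\Omega$ there. The mean of $|P|$ is $O(1)$, and the means of $P,Q$ converge to vectors $p,q$ with $\gamma:=-p^\top\Gamma q>0$.

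In the HIGS case of Theorem 7, one can take $\bar w_c=0$.

*Proof:* Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$\beta(t)=\psi(\Omega t+2)\,\psi(N+1-\Omega t)\exp\Big(-\frac\lambda2\int_0^t\psi(\Omega\tau+1)\,d\tau\Big).$$

This function is nondecreasing for $t\le-1/\Omega$ and nonincreasing afterwards. All its derivatives vanish at $-1/\Omega$, so $\max(\dot\beta,0)$ is smooth. Moreover, $\beta^{(j)}=O(\Omega^j)$, and $\beta=\mathrm e^{-\lambda t/2}$ on $[0,1/\lambda]$.

*General loop.* Choose a smooth $\Theta$, zero near $0$, with $\Theta(\tau+1)=\Theta(\tau)+2\pi$ and with $i\mathrm e^{i\Theta}=q_0$ on most of $[0,1]$. Let $\phi(t)=\Theta(\Omega t)$ on $[0,1/\lambda]$, extended by constants on both sides. Since $p_0\in\operatorname{Im}H$, there is a $\chi_0$ with $H\chi_0=p_0$. Put

$$\bar\chi=\beta\chi_0,\qquad \bar v=\beta\mathrm e^{i\phi},\qquad \bar g=\dot{\bar v}+\lambda\bar v,$$

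and define $\bar w$ by (5). Then $p=2\pi p_0$, and $q$ is as close to $q_0$ as we wish. All three properties follow.

*Vector HIGS.* Now take $\Theta$ smooth, $1$-periodic and zero near $0$. On $[0,1]$, let it rise monotonically from $0$ to $\pi$ and return monotonically, with $\Theta'$ piecewise monotone. Write $q_0=\pm\mathrm e^{i\theta_0}$ with $\theta_0\in[0,\pi]$. Arrange that, on most of $[0,1]$, $\Theta$ is close to $\theta_0$ and $\pm\Theta'>0$.

Let $\theta(t)=\Theta(\Omega t)$ on $[0,1/\lambda]$ and $\theta=0$ elsewhere. With $a=\omega_h/k_h$ and $\zeta=\dot\theta/(a+\lambda/2)$, put

$$\bar u=\mathrm e^{at+i\theta}\beta,\qquad k_h\bar e=\mathrm e^{at+i\theta}\big(\beta(1+i\zeta)+\max(\dot\beta,0)/a\big).$$

Obtain $\bar x$ from $\bar e$ by a right inverse of $G_p$, and define $\bar w_p$ by the plant equation. The controller equation holds with $\bar w_c=0$ in each of the three phases:

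- For $t\le-1/\Omega$, we have $0\le\bar u\le k_h\bar e$ and $\dot{\bar u}=\omega_h\bar e$.
- On $[0,1/\lambda]$, we have $\bar v=\bar u(1-i\zeta)/2$, $\bar y=\bar u(1+i\zeta)/2$ and $\dot{\bar u}=\omega_h\bar e-\lambda\bar v$.
- At the remaining times, $\bar v=\bar y=\bar u/2\ge0$, and $\omega_h\bar e-\dot{\bar u}=-\mathrm e^{at}\dot\beta\ge0$ is an outward normal.

Properties (P1) and (P2) follow from the formulas. For (P3), write $\phi(t)=(\Theta-b)(\Omega t)$ with $b=\arctan\big(\Omega\Theta'/(a+\lambda/2)\big)$. The argument of $\bar y$ is $(\Theta+b)(\Omega t)$. Piecewise monotonicity of $\Theta'$ bounds the variation of $b$ on $[0,1]$, and thus the mean of $|P|$.

Since $b\to\frac\pi2\operatorname{sgn}\Theta'$ and $\int_0^1(\Theta+b)'\mathrm e^{i(\Theta+b)}=0$, the mean of $P$ is

$$\int_0^1(\Theta-b)'\mathrm e^{i(\Theta+b)}=2\int_0^1\Theta'\mathrm e^{i(\Theta+b)}\longrightarrow2i\int_0^1|\Theta'|\mathrm e^{i\Theta}=-8=8p_0.$$

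Finally, $i\mathrm e^{i(\Theta-b)}$ converges pointwise, with limit $\operatorname{sgn}(\Theta')\mathrm e^{i\Theta}$ wherever $\Theta'\ne0$. Hence $q$ is again as close to $q_0$ as we wish. $\Box$

### B. Amplification by one pulse

For $0\le j<\nu$, let $V_j=\{\chi\mid HA^i\chi=0\text{ for }0\le i<j\}$. Put $W_j=V_j\cap V_{j+1}^\perp$ for $j<\nu-1$, and $W_{\nu-1}=V_{\nu-1}$. Let $\Lambda$ act as multiplication by $\lambda^{\nu-j}$ on $W_j$. Since $\operatorname{Im}B\subseteq V_{\nu-1}$ and $AV_j\subseteq V_{j-1}$ for $j\ge1$,

$$\Lambda B=\lambda B,\qquad H\Lambda^{-1}=\lambda^{-\nu}H,\qquad \lambda^{-1}\Lambda A\Lambda^{-1}\to A_0. \tag{11}$$

The limit maps $W_j$ into $W_{j-1}$ and $W_0$ to zero, so $A_0^\nu=0$. By (11), $HA_0^jB$ is zero for $j<\nu-1$ and equals $\Gamma$ for $j=\nu-1$.

Define the matrix $M:X(0)\mapsto X(1)$ by the linear system

$$X'=A_0X+Bq\,\sigma,\qquad \sigma'=-p^\top HX-\sigma,\qquad \sigma(0)=0. \tag{12}$$

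**Lemma 9.** The spectral radius of $M$ exceeds one. Moreover, let $h=\Omega^{-4}$, and consider any solution on $I_N$ with $|w-\bar w|\le h^2$ and initial value $\chi=h\Lambda^{-1}X_0$, $|X_0|\le1$. At the final time,

$$\Lambda\chi=h\,(MX_0+o(1)),\qquad v=o(h),$$

uniformly over all such solutions.

*Proof:* Along (12), the variables $x_j=-p^\top HA_0^jX$ satisfy

$$x_j'=x_{j+1}\ \ (j<\nu-1),\qquad x_{\nu-1}'=\gamma\sigma,\qquad \sigma'=x_0-\sigma.$$

This system is cooperative. Hence $M$ preserves the cone on which all $x_j\ge0$, and on that cone it multiplies $x_0$ by at least a fixed factor greater than one. The vector $A_0^{\nu-1}Bq$ lies in the cone and has $x_0=\gamma>0$. This proves the first assertion.

Let $\Delta$ denote the difference from the pulse, and put $X=\Lambda\Delta\chi/h$. Let $C_1$ bound $|\sigma|$ on $[0,1]$ in (12) for $|X(0)|\le1$. We work on the maximal initial subinterval of $I_N$ on which

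$$|\Delta v|\le(3C_1+1)h. \tag{13}$$

Initially $|\Delta v|\le|y|=o(h)$. By (5), (11) and Gronwall's inequality, $X=O(1)$ and

$$\lambda^{-1}\dot X=A_0X+B\Delta v/h+o(1). \tag{14}$$

Consequently, $\Delta y=h\lambda^{-\nu}HX=o(h)$, while $\Delta g$ and $\Delta\dot y$ are $O(h)$.

*Initial phase.* Up to time $c_0/\Omega$, (P2) and Lemma 3 give $\Delta v=o(h)$. As $\lambda/\Omega\to0$, (14) gives $X=X_0+o(1)$.

*Contact with the boundary.* On $[0,1/\lambda]$, the directions of $v$ and $y$ differ from those of the pulse by $O(h)$. Using (8), (P1), (P3) and $h\Omega^3\to0$, we obtain

$$\tfrac{d}{dt}(|y|-|v|)=\hat y^\top\dot y-\hat v^\top g+\mu|v|=\mu|v|-\lambda|\bar v|+o(1).$$

The gap $|y|-|v|$ is $O(h)$ at time zero, and it decreases at rate at least $\lambda/5$ whenever it is positive. It therefore closes before $c_0/\Omega$ and remains closed up to $1/\lambda$. On $[c_0/\Omega,1/\lambda]$, it follows that $\mu=\lambda+o(1)$. Expanding $|v|=|y|$ around the pulse also gives

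$$(\mathrm e^{i\phi})^\top\Delta v=(\bar y/|\bar y|)^\top\Delta y+O(h^2)=o(h). \tag{15}$$

*Sliding phase.* On the same interval, the component of $v$ orthogonal to the chosen plane satisfies $\dot v_\perp=\Delta g_\perp-\mu v_\perp$, and so remains $o(h)$. Thus $\Delta v=h\sigma Q+o(h)$, where $\sigma=Q^\top\Delta v/h$.

We have $\dot Q=-\dot\phi\,\mathrm e^{i\phi}$, $Q^\top\bar v=0$ and $\Delta\dot v=\Delta g-\mu v+\lambda\bar v$. Together with (14), (15), $\Omega\lambda^{-\nu}=\lambda$ and $Nh\to0$, these give

$$\lambda^{-1}\dot X=A_0X+BQ\sigma+o(1),\qquad \lambda^{-1}\dot\sigma=-P^\top HX-\sigma+o(1)(1+|P|).$$

Since the mean of $|P|$ is bounded, $X$ and $\sigma$ vary by $O(1/N)$ over each period. Summing over at most $N$ periods, we may replace $P,Q$ by $p,q$ in the integrated equations at a cost $o(1)$. By Gronwall's inequality, $(X,\sigma)(t)$ is within $o(1)$ of the solution of (12) from $X_0$, evaluated at $\lambda t$. In particular, $|\Delta v|\le(C_1+o(1))h$.

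*Final phase.* After time $1/\lambda$, Lemma 3 gives $|\Delta v|\le(3C_1+o(1))h$, and $X$ changes by $o(1)$.

For large $N$, the inequality (13) is therefore strict in every phase, so the subinterval is all of $I_N$. At its end the pulse vanishes. Hence $\Lambda\chi=h(MX_0+o(1))$ and $|v|\le|y|=o(h)$. $\Box$

### C. A Gevrey train of pulses

*Proof of Theorem 7:* Choose $\alpha>0$ so large that, with $\varrho=(\nu+1)(\alpha+1)$,

$$(\varrho+1)/\alpha=\nu+1+(\nu+2)/\alpha\le s.$$

Choose $b>1$ below the spectral radius of $M$ and different from the modulus of each eigenvalue.

*Step 1: the train.* Let $N_k=\lceil k^{\nu(1+1/\alpha)}\rceil$, with corresponding $\lambda_k,\Omega_k,\Lambda_k,h_k$. Put $t_k=\sum_{j\ge k}|I_{N_j}|$ and $J_k=[t_{k+1},t_k]$. Then

$$|J_k|\sim k^{-1-1/\alpha},\qquad t_k\sim\alpha k^{-1/\alpha},\qquad t_{k+1}^{-\alpha}-t_k^{-\alpha}\to\alpha^{-\alpha},$$

and $\Omega_k$ is comparable to $t^{-\varrho}$ on $J_k$.

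Set $R(t)=\exp(-\kappa t^{-\alpha})$ with $\kappa=\alpha^\alpha\log b$, so that $R(t_k)/R(t_{k+1})\to b$. On $J_k$, let $w^*$ be the input of the pulse with parameter $N_k$, translated to $J_k$ and multiplied by $R(t_k)$. Put $w^*=0$ after $t_1$.

*Step 2: Gevrey approximation.* Write $w^*(t)=t^{-2\varrho}R(t)\varphi(t^{-\varrho})$, and extend $\varphi$ by zero to a smooth function on $\mathbb R$. By (P1), the $j$th time derivative of $t^{2\varrho}w^*/R$ is $O(t^{-\varrho j})$ as $t\downarrow0$. For $\theta=t^{-\varrho}$ we have $d/d\theta=-\varrho^{-1}t^{\varrho+1}d/dt$, and therefore

$$|\varphi^{(j)}(\theta)|\le C_j(1+|\theta|)^{-j/\varrho}\qquad(j\ge0).$$

Let $\tilde\varphi$ be the convolution of $\varphi$ with a real Schwartz function whose Fourier transform has compact support and equals one near zero. All moments of positive order of this kernel vanish. Taylor's formula thus gives $|\tilde\varphi-\varphi|(\theta)\le C_j(1+|\theta|)^{-j/\varrho}$ for every $j$. Define $w(0)=0$ and

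$$w(t)=t^{-2\varrho}R(t)\tilde\varphi(t^{-\varrho}),\qquad t>0.$$

Then

$$|w-w^*|\le R(t_k)h_k^2\quad\text{on }J_k\text{ for all large }k. \tag{16}$$

The convolution acts componentwise, so $w_c=0$ in the HIGS case.

The function $\tilde\varphi$ is bounded and has bounded spectrum, so Bernstein's inequality gives $|\tilde\varphi^{(j)}|\le C^{j+1}$ on $\mathbb R$. It is therefore entire, with $|\tilde\varphi(\theta)|\le C\mathrm e^{C|\operatorname{Im}\theta|}$, and $w$ is analytic for $t>0$. For a small fixed $\varepsilon_0$, all $0<t\le1$ and $\varepsilon\le\varepsilon_0$, and complex $t'$ with $|t'-t|\le\varepsilon t$,

$$|w(t')|\le C\exp\big(-\tfrac\kappa2t^{-\alpha}+C\varepsilon t^{-\varrho}\big).$$

For $j\ge1$, Cauchy's estimate with $\varepsilon=\min(\varepsilon_0,jt^\varrho)$ gives

$$|w^{(j)}(t)|\le C^{j+1}\max\big(j^jt^{-j},\,t^{-(\varrho+1)j}\big)\,\mathrm e^{-\kappa t^{-\alpha}/2}\le C^{j+1}j^{\,j(\varrho+1)/\alpha}.$$

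The last step follows by maximizing over $t$ and using $\varrho\ge\alpha$. The middle expression tends to zero as $t\downarrow0$. Hence $w$ is smooth at zero and belongs to $\mathcal G^s$.

*Step 3: the transition maps.* Let $\epsilon_k=R(t_k)h_k$. Given $U=(X,V)$ with $|U|\le1$, start at $t_{k+1}$ with $\chi=\epsilon_k\Lambda_k^{-1}X$, and with $v$ equal to the projection of $\epsilon_kV$ onto the ball of radius $|H\chi|$. Solve on $J_k$ with input $w$, and put

$$\mathcal F_k(U)=\big(\Lambda_{k-1}\chi(t_k),\,v(t_k)\big)/\epsilon_{k-1}.$$

Since $w$ is analytic for $t>0$, this map is well defined by Theorem 4. It is continuous by uniqueness, Proposition 2 and the Arzelà–Ascoli theorem.

The system is positively homogeneous in state and input, so (16) allows us to apply Lemma 9. As $\epsilon_{k-1}/\epsilon_k\to b$ and $\Lambda_{k-1}\Lambda_k^{-1}\to I$, we obtain

$$\mathcal F_k(U)=\mathcal LU+E_k(U),\qquad \mathcal L=\operatorname{diag}(M/b,0),\qquad \sup_{|U|\le1}|E_k(U)|\to0.$$

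*Step 4: solutions leaving the origin.* We use the Lyapunov–Perron method. The matrix $\mathcal L$ has no eigenvalue of modulus one, and its unstable subspace is nontrivial. Let $\pi_s,\pi_u$ be its stable and unstable spectral projections, and let $\mathcal L_u$ be its unstable part. For $\upsilon$ in the unstable subspace, consider

$$U_k=\mathcal L_u^{k_0-k}\upsilon+\sum_{j>k}\mathcal L^{j-k-1}\pi_sE_j(U_j)-\sum_{j=k_0+1}^k\mathcal L_u^{j-k-1}\pi_uE_j(U_j),\qquad k\ge k_0.$$

The coefficients decay geometrically. For a fixed large $k_0$ and all small $\upsilon$, the right-hand side therefore maps the product of the closed unit balls into itself, continuously in the product topology. The Schauder–Tychonoff theorem gives a fixed point. It satisfies $\pi_uU_{k_0}=\upsilon$ and $U_{k-1}=\mathcal F_k(U_k)$ for $k>k_0$.

Each $U_k$ is a value of $\mathcal F_{k+1}$, so it represents a state in $\mathcal S$, and the initial projection in Step 3 has no effect. The solutions on the intervals $J_k$ thus join to form a solution on $(0,t_{k_0+1}]$.

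The values of this solution at $t_{k+1}$ are $O(\epsilon_k)$. By the growth bound in Proposition 2, it is Lipschitz and extends to $t=0$ with $\xi(0)=0$. It also extends to $[0,\infty)$. Different values of $\upsilon$ give different solutions. $\Box$

Theorems 4 and 7 together answer the question of the introduction.

**Corollary 10.** Let $m\ge2$, $\nu<\infty$ and $s\ge1$. The loop (1)–(3) has a unique solution for every initial state in $\mathcal S$ and every $w\in\mathcal G^s$ if and only if $s\le\nu+1$. For the vector HIGS with $G_p$ of full row rank, the same equivalence holds for inputs with $w_c=0$.

For example, a planar HIGS has threshold two when the plant is a pair of integrators, and threshold three when it is a point mass with measured position.

## V. Conclusions

For linear PBC loops with a quadratic sector, at least two control channels and finite relative degree $\nu$, the Gevrey order $\nu+1$ is the exact limit for guaranteed uniqueness. Piecewise Bohl inputs always determine the trajectory, whereas some infinitely differentiable inputs do not. The results do not cover nonlinear plants. For inputs acting only on the plant, we have proved sharpness for the vector HIGS with independent plant outputs, and other loops may have a higher threshold.
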